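# Brachistochrones and the Exact Complexity of Proximal and Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficients of lemniscate acceleration and ITEM-f, two methods recently described by Kim, Ryu, and Das Gupta, obey a discrete form of Galileo's law for a bead sliding on a wire. We ask what the fastest wire computes. For a general class of convex primal-dual guarantees, we prove that a deterministic method can meet the guarantee with $N$ proximal or gradient queries if and only if an associated bead can finish its descent in $N$ steps. We then work out two cases. In the first, the bead is free, and the brachistochrone gives a new method, *cycloid acceleration*. After $N$ augmented Lagrangian subproblems with penalty $\eta$, its constraint violation is at most $\pi\|x_\star\|/(\eta N^2)$, where $x_\star$ is a Lagrange multiplier. The method is exactly minimax optimal for every $N$ and every prescribed penalty sequence. We also determine the exact complexity of objective error plus weighted violation. In the second case, the bead is a pendulum, and the complexity of an inexact proximal step is asymptotically an elliptic integral.

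## Preface

A computer-assisted search returns an optimal method as a list of coefficients. When two such lists satisfy the same identity, that identity may be a design principle. This paper takes an identity shared by the two methods of [1] and shows that, for a large class of problems, it determines what any deterministic method can do.

## 1 Introduction

Performance estimation [2, 3] has produced several first-order methods whose worst-case guarantees cannot be improved, among them OGM [4, 5] and ITEM [6, 7]. Kim, Ryu, and Das Gupta [1] recently used it to obtain lemniscate acceleration and an analytic form of ITEM-f. The two methods solve different problems, yet both have continuous-time limits governed by elliptic integrals.

Their coefficients also share an identity. ITEM-f is built from points $P_k=(a_k,b_k)$ on a circle, and its defining conditions imply, in the notation of [1],

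$$|P_{k}-P_{k-1}|^2=2\,(qR_N^2/\Upsilon_N)\,a_k,\qquad 2\le k\le N.$$

For lemniscate acceleration, the points $(a_k,b_k)=\Omega_N\big(\frac{1-\rho_k^2}{2\rho_k},\frac{1+\rho_k^2}{2\rho_k}\big)$ lie on a hyperbola, and a scalar identity in the convergence proof reads

$$(a_k-a_{k-1})^2-(b_k-b_{k-1})^2=2a_k,\qquad 1\le k\le N.$$

In both cases, squared speed is proportional to depth, with speed measured in a Euclidean metric in the first and a Lorentzian metric in the second. This is Galileo's law for a bead on a wire. The fastest wire, however, is Bernoulli's cycloid rather than a conic. We therefore ask:

> *Does the law of falling bodies govern oracle complexity? If so, which optimization problem does the brachistochrone solve?*

### 1.1 Contribution

Theorem 1 answers the first question for guarantees of the form

$$\phi(y)+\sum_{j=1}^m\beta_j\phi^*(v_j)+\big(\text{a convex quadratic form in }y,v_1,\dots,v_m\big)\le0$$

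that one longer exact proximal step would meet. Some deterministic method attains such a guarantee in $N$ queries exactly when an explicit discrete bead reaches its goal in $N$ steps. Whenever this happens, a fixed-step method suffices.

The brachistochrone solves the problem of reducing constraint violation. Consider minimizing a convex function $h(w)$ subject to $Aw=b$, with a Lagrange multiplier of norm at most $R$. After $N$ augmented Lagrangian subproblems with penalties $\eta_1,\dots,\eta_N$, cycloid acceleration returns $\bar w\in\operatorname{dom}h$ with

$$\|A\bar w-b\|\le\frac{R}{S(0)}\le\frac{\pi R}{\big(\sum_k\sqrt{\eta_k}\big)^2}.$$

Here $S(0)$ is the greatest horizontal distance that the discrete bead can cover. No deterministic method improves on $R/S(0)$ (Theorems 2 and 3).

We also find the exact minimax value of $h(\bar w)-h_\star+M\|A\bar w-b\|$ for every $M>0$. With a constant penalty $\eta$, it is asymptotic to

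$$\frac1{\eta N^2}\ \inf_{0<\theta<\pi/2}\theta\,\big(R^2\tan\theta+M^2\cot\theta\big).$$

The best constants that we can extract from earlier work are $4R$ for the violation and, when $M\le2R$, $M^2$ for the combined measure. The first improves to $\pi R$. The second is optimal if and only if $M\le\sqrt3R$.

For an $L$-smooth convex function, the same method finds a convex combination of $N$ gradients with norm at most $\pi LR/N^2$, and the constant $\pi$ is again optimal. Finally, when $m=1$ and the quadratic form is definite, the fastest wire is a circular arc, which produces an elliptic integral (Theorem 4).

### 1.2 Prior work

**Exact complexity.** Matching upper and lower bounds are known for function values [4, 5], for distances under strong convexity [6, 7], and for function values under a proximal oracle [12, 13]. Drori [8] recently settled function values under weighted initial conditions, which proves ITEM-f optimal. Grimmer, Jo, and Park [9] proved that lemniscate acceleration is optimal among fixed-step methods. Our hard instances are zero-chains [21] closely related to those of [5, 7, 8], and we use the resisting oracle of [20]. The new point is that the Lagrange multipliers of the bead's problem always assemble into such an instance.

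**Primal-dual certificates.** Grimmer and Wang [10] showed that function-value guarantees carry implicit primal-dual certificates, and they wrote out the certificate of OGM. Our Lyapunov sequence is a version of that certificate with vector-valued weights. Choosing each query so that inner products cancel is the constructive approach of [11], and a related elimination of stepsizes appears in [9]. Relative-error criteria for proximal steps come from [19] and are studied by performance estimation in [14].

**Constraint violation and averaged gradients.** The augmented Lagrangian method is the proximal point method on the dual [15], and accelerated versions with $O(1/N^2)$ rates are well known [16, 17]. Sakabe [18] uses Nesterov's method to approach the minimum-norm point of the gradient set and to detect unboundedness. We know of no earlier exact constant for the measures in Section 4.1. Minimum-time formulations of optimization appear in [22, 23], and [23] obtains a cycloid from a different variational problem about gradient flow.

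### 1.3 Organization

Section 2 fixes the oracle models. Section 3 proves the equivalence between methods and descents. Section 4 treats the cycloid and the pendulum, and Section 5 discusses limitations. Appendices A and B contain the deferred proofs.

## 2 Background on oracles

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and for the Frobenius norm. We write $|\cdot|$ for the Euclidean norm on the space where the bead moves. The starting point of every method is the origin.

**Proximal oracle.** Let $\phi$ be closed, proper, and convex on $\mathbb R^d$, and fix stepsizes $\eta_1,\dots,\eta_N>0$. The $k$th query $x_k$ returns $y_k=\operatorname{prox}_{\eta_k\phi}(x_k)$ and $\phi(y_k)$. The vector $g_k\triangleq(x_k-y_k)/\eta_k$ lies in $\partial\phi(y_k)$ and satisfies

$$g_k=\operatorname*{argmax}_g\Big\{\langle g,x_k\rangle-\phi^*(g)-\frac{\eta_k}2\|g\|^2\Big\},\qquad \phi(y_k)+\phi^*(g_k)=\langle g_k,y_k\rangle.\tag{1}$$

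We may therefore regard the answer as the pair $(g_k,\phi^*(g_k))$. A *deterministic method* chooses its queries and outputs as arbitrary functions of earlier answers. A *fixed-step method* uses predetermined linear combinations of the earlier $g_k$.

**Gradient oracle.** The $L$-smooth convex functions are exactly the Moreau envelopes $f(x)=\min_y\{\phi(y)+\frac L2\|x-y\|^2\}$, and $f$ and $\phi$ have the same minimizers. With $\eta_k=1/L$, we have $g_k=\nabla f(x_k)$ and $\phi(y_k)=f(x_k)-\|g_k\|^2/(2L)$. The first-order oracle of $f$ is thus a proximal oracle with constant stepsize.

**Augmented Lagrangian oracle.** Consider

$$\text{minimize } h(w)\quad\text{subject to } Aw=b,\tag{P}$$

where $h$ is closed, proper, and convex, and the optimal value $h_\star$ is finite. A *multiplier* is a vector $x_\star$ such that

$$h(w)-h_\star\ge\langle x_\star,Aw-b\rangle\quad\text{for all }w.\tag{2}$$

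The method knows $A$ and $b$. Its $k$th query $x_k$ returns a point

$$w_k\in\operatorname*{argmin}_w\Big\{h(w)-\langle x_k,Aw-b\rangle+\frac{\eta_k}2\|Aw-b\|^2\Big\},\tag{3}$$

which we assume exists, together with $h(w_k)$.

Put $\phi(y)=\sup_w\{\langle y,Aw-b\rangle-h(w)\}$, $g_k=Aw_k-b$, and $y_k=x_k-\eta_kg_k$. The optimality condition of (3) says that $w_k$ attains the supremum defining $\phi(y_k)$. Hence $y_k=\operatorname{prox}_{\eta_k\phi}(x_k)$ and $\phi^*(g_k)=h(w_k)$. Weak duality gives $\phi\ge-h_\star$.

## 3 Methodology

### 3.1 From a falling bead to a method

Let *depths* $0=c_0\le c_1\le\dots\le c_N$ and *displacements* $\Delta_1,\dots,\Delta_N$ in a Euclidean space obey

$$|\Delta_k|^2\le2\eta_kc_k.\tag{4}$$

This is Galileo's speed limit for a step of duration $\sqrt{\eta_k}$. Starting from $y_0=0$ and the matrix $Z_0=0$, define

$$c_kx_k=c_{k-1}y_{k-1}-Z_{k-1}\Delta_k,\qquad y_k=x_k-\eta_kg_k,\qquad Z_k=Z_{k-1}+g_k\Delta_k^\top.\tag{Bead}$$

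If $c_k=0$, the first equation reads $0=0$, and we take $x_k=0$.

**Lemma 1 (Monotonicity).** *Set $\mathcal V_0=0$ and*

$$\mathcal V_k\triangleq c_k\phi(y_k)+\sum_{i=1}^k(c_i-c_{i-1})\phi^*(g_i)+\frac12\|Z_k\|^2 .$$

*Then $0=\mathcal V_0\ge\mathcal V_1\ge\dots\ge\mathcal V_N$.*

*Proof.* By (1),

$$\mathcal V_k-\mathcal V_{k-1}=c_{k-1}\big(\phi(y_k)-\phi(y_{k-1})\big)+(c_k-c_{k-1})\langle g_k,y_k\rangle+\langle g_k,Z_{k-1}\Delta_k\rangle+\tfrac12|\Delta_k|^2\|g_k\|^2,$$

where the first term is absent for $k=1$. Since $g_k\in\partial\phi(y_k)$, the right side is at most

$$\langle g_k,\,c_ky_k-c_{k-1}y_{k-1}+Z_{k-1}\Delta_k\rangle+\tfrac12|\Delta_k|^2\|g_k\|^2=\big(\tfrac12|\Delta_k|^2-\eta_kc_k\big)\|g_k\|^2\le0.\qquad\square$$

Free fall, in which $\Delta_k=c_k-c_{k-1}$ and (4) is tight, gives the queries of OGM and of Güler's second method [4, 12].

### 3.2 A family of hard instances

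Fix positive numbers $\gamma_k,\delta_k$ for $1\le k\le N$, a number $\zeta\in\{0,1\}$, and orthonormal vectors $u_1,\dots,u_{N+1}$. For $\xi=(\xi_0,\dots,\xi_N)$, write

$$(B\xi)_k=\gamma_k\xi_{k-1}-\delta_k\xi_k,\qquad G(\xi)=\sum_{k=1}^N(B\xi)_ku_k+\zeta\xi_Nu_{N+1},\qquad \ell(\xi)=\sum_{k=1}^N\eta_k\gamma_k\delta_k\xi_k .$$

With $\Xi=\{\xi:1=\xi_0\ge\xi_1\ge\dots\ge\xi_N\ge0\}$, define

$$\phi(y)=\max_{\xi\in\Xi}\{\langle G(\xi),y\rangle-\ell(\xi)\}.\tag{5}$$

The map $G$ is injective on $\Xi$, because $\xi_0=1$ and $\delta_k>0$. Hence $\phi^*(G(\xi))=\ell(\xi)$ for $\xi\in\Xi$, and $\phi^*=+\infty$ outside $G(\Xi)$.

**Lemma 2 (Resisting oracle).** *Consider a deterministic method with $N$ queries and $p$ output vectors in $\mathbb R^d$, where $d\ge2N+p+1$. The vectors $u_k$ can be chosen so that, on the function (5), every answer has the form $(G(\xi),\ell(\xi))$ with $\xi_N=0$, and every output is orthogonal to $u_{N+1}$.*

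The proof is in Appendix A.1.

### 3.3 The equivalence theorem

**Targets.** Fix vectors $q_0,\dots,q_m\in\mathbb R^n$ and weights $\beta\in\mathbb R_+^m$ with sum one. Outputs $y,v_1,\dots,v_m$ *meet the target* if all $v_j$ lie in $\operatorname{dom}\phi^*$ and

$$\mathcal T\triangleq\phi(y)+\sum_{j=1}^m\beta_j\phi^*(v_j)+\frac12\Big\|yq_0^\top+\sum_{j=1}^mv_jq_j^\top\Big\|^2\le0.\tag{6}$$

The last term can be any positive semidefinite combination of the inner products of the outputs.

**Assumption 1.** *There is a $\lambda>\max_k\eta_k$ with $|q_1+\dots+q_m-\lambda q_0|^2\le2\lambda$.*

This says that one longer exact step, $y=\operatorname{prox}_{\lambda\phi}(0)$ with $v_j=-y/\lambda$, would meet the target.

**Descents.** A *path* is a sequence of states $(H_k,W_k,s_k)\in\mathbb R\times\mathbb R^m\times\mathbb R^l$ for $0\le k\le N$, with $l$ arbitrary, such that

$$\mathbf 1=W_0\ge W_1\ge\dots\ge W_N=0,\qquad H_N=0,\qquad s_N=0.$$

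Its positions and depths are

$$P_k\triangleq\Big(\sum_{j=1}^mW_{k,j}q_j-H_kq_0,\ s_k\Big),\qquad c_k\triangleq1-\langle\beta,W_k\rangle .$$

A path is a *descent* if, for all $k$,

$$|P_k|^2=2H_k,\qquad |P_k-P_{k-1}|^2\le2\eta_kc_k.\tag{7}$$

When the $q_j$ are linearly independent, $H_k$ and $c_k$ are affine in $P_k$, so the bead falls on a sphere. When $q_0=0$, the first condition only defines $H_k$, and the bead is free.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $d\ge2N+m+2$. The following are equivalent.*

1. *A descent exists.*
2. *Some fixed-step method with $N$ queries meets the target for every $\phi$ in every dimension.*
3. *Some deterministic method with $N$ queries meets the target for every $\phi$ on $\mathbb R^d$.*

The proof rests on a convexity property of paths. The *residual* of a path is

$$\Big(\big(\tfrac12|P_k|^2-H_k\big)_{k=0}^{N-1},\ \big(\tfrac12|P_k-P_{k-1}|^2-\eta_kc_k\big)_{k=1}^N\Big)\in\mathbb R^N\times\mathbb R^N .$$

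Let $\mathcal K$ be the set of all residuals. A descent exists exactly when $\mathcal K$ meets the cone $\mathcal C=\{0\}\times(-\infty,0]^N$.

**Lemma 3 (Mixing and tightening).** *The set $\mathcal K$ is convex. Under Assumption 1, if $\mathcal K$ meets $\mathcal C$, then $0\in\mathcal K$.*

*Proof.* Take two paths with positions $P'_k=(\Pi_k',s_k')$ and $P''_k=(\Pi_k'',s_k'')$, and let $t\in[0,1]$. Average their $(H,W)$ with weights $t$ and $1-t$, and set

$$s_k=\big(\sqrt t\,s_k',\ \sqrt{1-t}\,s_k'',\ \sqrt{t(1-t)}\,(\Pi_k'-\Pi_k'')\big).$$

The result is a path with $\langle P_i,P_k\rangle=t\langle P_i',P_k'\rangle+(1-t)\langle P_i'',P_k''\rangle$. Its residual is therefore the same average of the two residuals.

By Assumption 1, some state $(\lambda,\mathbf 1,s)$ satisfies $|P|^2=2\lambda$. For $1\le i\le N$, let $z^{(i)}$ be the residual of the path that stays in this state for $k<i$ and is zero for $k\ge i$. The first block of $z^{(i)}$ vanishes. The entries of its second block are $0$ for $k<i$, $\lambda-\eta_i>0$ for $k=i$, and $-\eta_k$ for $k>i$.

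Given $z\in\mathcal K\cap\mathcal C$, we can thus choose $t_1,\dots,t_N\ge0$ in order so that $z+\sum_it_iz^{(i)}=0$. Dividing by $1+\sum_it_i$ gives $0\in\mathcal K$. $\square$

*Proof of Theorem 1.* The implication $2\Rightarrow3$ is immediate.

*Proof of $1\Rightarrow2$.* By Lemma 3, we may assume equality throughout (7). Run (Bead) with $\Delta_k=P_{k-1}-P_k$, and output

$$y=y_N,\qquad v_j=\sum_{k=1}^N(W_{k-1,j}-W_{k,j})g_k .$$

Sum the identities $c_ky_k-c_{k-1}y_{k-1}=-Z_{k-1}\Delta_k-\frac12|\Delta_k|^2g_k$. Since $c_N=1$ and $\sum_{i>k}\Delta_i=P_k$, we get

$$y_N=-\sum_k\big(\tfrac12|\Delta_k|^2+\langle\Delta_k,P_k\rangle\big)g_k=-\sum_k(H_{k-1}-H_k)g_k .$$

The first $n$ columns of $Z_N$ therefore form the matrix $yq_0^\top+\sum_jv_jq_j^\top$. Each $v_j$ is a convex combination of the $g_k$, so Jensen's inequality and Lemma 1 give $\mathcal T\le\mathcal V_N\le0$.

*Proof of $3\Rightarrow1$.* Suppose that no descent exists. We construct a hard instance in three steps.

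*Step 1: multipliers.* Consider paths whose residuals stay within bounded distance of $\mathcal C$. Their steps are bounded and $P_N=0$, so $P_k$, $s_k$, and $H_k$ are bounded. After an isometry, we may take $s_k\in\mathbb R^N$. Hence some $z^\circ\in\mathcal K$ minimizes the distance to $\mathcal C$, and this distance is positive.

Let $(\mu,\nu)$ be $z^\circ$ minus its projection onto $\mathcal C$. Then $\nu\ge0$. First-order optimality over the convex set $\mathcal K$ shows that every path satisfies

$$\mathcal L\triangleq\sum_{k=0}^{N-1}\mu_k\big(\tfrac12|P_k|^2-H_k\big)+\sum_{k=1}^N\nu_k\big(\tfrac12|P_k-P_{k-1}|^2-\eta_kc_k\big)\ge|(\mu,\nu)|^2>0 .$$

*Step 2: factorization.* On sequences with $\xi_N=0$, consider the quadratic form

$$J(\xi)=\sum_{k=0}^{N-1}\mu_k\xi_k^2+\sum_{k=1}^N\nu_k(\xi_{k-1}-\xi_k)^2 .$$

Taking scalar $s_k=t\xi_k$ and letting $t\to\infty$ in Step 1 shows that $J\succeq0$.

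Now increase every $\nu_k$ by a small positive amount. The quantity multiplying $\nu_k$ in $\mathcal L$ is at least $-\eta_k$, so we still have $\mathcal L>0$ on every path. In addition, now $\nu>0$ and $J\succ0$. Completing squares in the order $\xi_0,\xi_1,\dots$ gives $J(\xi)=|B\xi|^2$, with positive $\gamma_k,\delta_k$ determined by

$$\gamma_k\delta_k=\nu_k,\qquad \gamma_{k+1}^2+\delta_k^2=\mu_k+\nu_k+\nu_{k+1},\qquad \delta_0=\nu_0=0 .$$

Comparing coefficients also gives

$$\langle B\mathbf 1,BH\rangle=\sum_{k=0}^{N-1}\mu_kH_k\quad\text{whenever }H_N=0.\tag{8}$$

*Step 3: the outputs define a path.* Apply Lemma 2 to any deterministic method, with these $\gamma_k,\delta_k$ and $\zeta=1$. If some $v_j$ lies outside $\operatorname{dom}\phi^*$, the method fails. Otherwise $v_j=G(W_{\cdot,j})$ for some $W_{\cdot,j}\in\Xi$, and $v_j\perp u_{N+1}$ forces $W_{N,j}=0$. Define $H$ by $H_N=0$ and $(BH)_k=-\langle u_k,y\rangle$. With $s_k=0$, this is a path.

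Taking $\xi=\mathbf 1$ in (5) and using (8) gives

$$\phi(y)+\sum_j\beta_j\phi^*(v_j)\ge-\sum_k\mu_kH_k-\sum_k\eta_k\nu_kc_k .$$

Projecting onto $u_1,\dots,u_N$ gives

$$\Big\|yq_0^\top+\sum_jv_jq_j^\top\Big\|^2\ge\sum_k|\gamma_kP_{k-1}-\delta_kP_k|^2=\sum_k\mu_k|P_k|^2+\sum_k\nu_k|P_k-P_{k-1}|^2 .$$

Thus $\mathcal T\ge\mathcal L>0$, and the method fails. $\square$

### 3.4 The continuous-time limit

A *continuous descent* of duration $T$ is a family of states $(H,W,s)(t)\in\mathbb R\times\mathbb R^m\times\mathbb R$ on $[0,T]$. We require that $W$ be nonincreasing from $\mathbf 1$ to $0$, that $H(T)=s(T)=0$, and that

$$|P(t)|^2=2H(t),\qquad |P(t)-P(t')|\le(t-t')\sqrt{2c(t)}\quad\text{for }t'<t .$$

Let $T_\star$ be the infimum of the possible durations. Let $N(\eta)$ be the least $N$ for which the statements of Theorem 1 hold with constant stepsize $\eta$.

**Corollary 1.** *If the inequality in Assumption 1 holds for some $\lambda>0$ and $T_\star<\infty$, then $\sqrt\eta\,N(\eta)\to T_\star$ as $\eta\downarrow0$.*

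The leading constant of the oracle complexity is therefore a brachistochrone time. The proof is in Appendix A.2.

## 4 New algorithms and their exact complexity

### 4.1 Cycloid acceleration for reducing constraint violation

Consider problem (P). We use a free bead in a vertical plane, which corresponds to $m=2$ and $q_0=0$ in (6). One average of the $g_k$ is tested against the multiplier, and the other is returned.

#### Algorithm statement

Fix a parameter $\tau\ge0$, and set $y_0=z_0=z_0'=0$. For $k=1,\dots,N$, *cycloid acceleration* computes

$$\begin{aligned}
x_k&=\big(c_{k-1}y_{k-1}+r_k(D_kz_{k-1}+z'_{k-1})\big)/c_k,\\
g_k&=Aw_k-b,\quad\text{with }w_k\text{ from (3)},\\
y_k&=x_k-\eta_kg_k,\qquad z_k=z_{k-1}-r_kD_kg_k,\qquad z_k'=z_{k-1}'-r_kg_k .
\end{aligned}\tag{CycAcc}$$

It returns

$$\bar w=\frac1{S(\tau)}\sum_{k=1}^Nr_k(1+\tau D_k)\,w_k .$$

This is (Bead) with $\Delta_k=r_k(D_k,1)$, so $r_k$ is the horizontal step and $D_k$ is the slope of the wire.

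#### Construction of the coefficients

Define

$$S(\tau)\triangleq\min_{D_1>\dots>D_N>D_{N+1}=\tau}\ \frac12\sum_{k=1}^N\eta_k\frac{1+D_k^2}{D_k-D_{k+1}}.\tag{9}$$

**Lemma 4.** *Problem (9) is convex and has a unique minimizer. At this minimizer, set $r_k=\eta_k/(D_k-D_{k+1})$ and $c_k=\sum_{i\le k}r_iD_i$. Then*

$$r_k^2(1+D_k^2)=2\eta_kc_k,\qquad \sum_{k=1}^Nr_k(1+\tau D_k)=S(\tau).\tag{10}$$

*For $0<\theta\le\pi/2$, we have $2\theta\,S(\cot\theta)\ge(\sum_k\sqrt{\eta_k})^2$. If all $\eta_k=\eta$, then*

$$\eta N^2\le2\theta\,S(\cot\theta)\le\eta\,(N+1)(N+1+\log N).\tag{11}$$

The proof is in Appendix B. All coefficients are determined by the single number $D_1$. Indeed, $r_k$ is the positive root of $(1+D_k^2)r^2=2\eta_k(c_{k-1}+D_kr)$, and then $D_{k+1}=D_k-\eta_k/r_k$.

#### Convergence and optimality theorems

**Theorem 2.** *For every multiplier $x_\star$, the output of (CycAcc) lies in $\operatorname{dom}h$ and satisfies*

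$$2\tau S(\tau)\big(h(\bar w)-h_\star\big)+S(\tau)^2\|A\bar w-b\|^2\le\|x_\star\|^2.\tag{12}$$

*In particular, for $\tau=0$,*

$$\|A\bar w-b\|\le\frac{\|x_\star\|}{S(0)}\le\frac{\pi\|x_\star\|}{(\sum_k\sqrt{\eta_k})^2}.$$

In the next theorem, methods may output arbitrary points. An output outside $\operatorname{dom}h$ has infinite error.

**Theorem 3.** *Fix $R,M>0$ and penalties $\eta_1,\dots,\eta_N$. Over all deterministic methods, and all instances of (P) with a multiplier of norm at most $R$:*

1. *the minimax value of $\|A\bar w-b\|$ is $R/S(0)$;*
2. *the minimax value of $h(\bar w)-h_\star+M\|A\bar w-b\|$ is*

$$\mathcal E\triangleq\inf_{\tau>0}\frac{R^2+\tau^2M^2}{2\tau S(\tau)} .$$

*The lower bounds already hold for $A=[\,I_d\ \ 0\,]\in\mathbb R^{d\times(d+1)}$ and $b=0$, for any $d\ge2N+1$.*

For comparison, free fall with constant penalty has $c_N\sim\eta N^2/2$. It gives the certificate $h(\bar w)-h_\star+\frac{c_N}2\|A\bar w-b\|^2\le0$; compare [10, 12]. Together with (2), this bounds the violation by $2R/c_N\sim4R/(\eta N^2)$. It also bounds the combined measure by $M^2/(2c_N)\sim M^2/(\eta N^2)$.

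**Corollary 2.** *For constant penalty $\eta$, as $N\to\infty$,*

$$\frac{\eta N^2R}{S(0)}\to\pi R,\qquad \eta N^2\mathcal E\to\inf_{0<\theta<\pi/2}\theta\,(R^2\tan\theta+M^2\cot\theta).$$

*The last infimum equals $M^2$ if $M\le\sqrt3R$ and is strictly smaller otherwise.*

#### 4.1.1 Convergence proof

*Proof of Theorem 2.* Resolve $\Delta_k$ along the orthogonal directions $(1,-\tau)$ and $(\tau,1)$ by setting

$$a_k=r_k(D_k-\tau)>0,\qquad \omega_k=r_k(1+\tau D_k)>0 .$$

Then

$$(1+\tau^2)(c_k-c_{k-1})=a_k+\tau\omega_k,\qquad (1+\tau^2)\|Z_N\|^2=\Big\|\sum_ka_kg_k\Big\|^2+\Big\|\sum_k\omega_kg_k\Big\|^2 .$$

Lemma 1 applies by (10). Multiply $\mathcal V_N\le0$ by $1+\tau^2$, and use $\phi(y_N)\ge-h_\star$ and $\phi^*(g_k)=h(w_k)$. This gives

$$\sum_k(a_k+\tau\omega_k)\big(h(w_k)-h_\star\big)+\frac12\Big\|\sum_ka_kg_k\Big\|^2+\frac12\Big\|\sum_k\omega_kg_k\Big\|^2\le0 .$$

By (2), the terms involving $a_k$ sum to at least

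$$\Big\langle x_\star,\sum_ka_kg_k\Big\rangle+\frac12\Big\|\sum_ka_kg_k\Big\|^2\ge-\frac12\|x_\star\|^2 .$$

Since $\sum_k\omega_k=S(\tau)$, Jensen's inequality applied to the remaining terms proves (12). The bound with $\pi$ is the case $\theta=\pi/2$ of Lemma 4. $\square$

#### 4.1.2 Optimality proof

*Proof of Theorem 3.* The first upper bound is in Theorem 2. For the second, write $e=\|A\bar w-b\|$. Then (12) bounds the error by

$$\frac{R^2-S(\tau)^2e^2}{2\tau S(\tau)}+Me\le\frac{R^2+\tau^2M^2}{2\tau S(\tau)} .$$

*The hard instance.* Take levels $F_1>\dots>F_N>F_{N+1}=0$. In Section 3.2, choose $\zeta=0$ and $\gamma_k=\delta_k=\sqrt{(F_k-F_{k+1})/\eta_k}$. Define two polyhedral convex functions on $\mathbb R^d\times\mathbb R$ by

$$h_\pm\big(G(\xi),\pm\xi_N\big)=\ell(\xi)\quad(\xi\in\Xi),\qquad h_\pm=+\infty\ \text{ elsewhere}.$$

For both, the dual function is (5), and the only feasible point corresponds to $\xi=\mathbf 1$. Writing $p_k=\xi_{k-1}-\xi_k$, we have on either domain

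$$Aw-b=\sum_k\gamma_kp_ku_k,\qquad h(w)-h_\star=-\sum_kF_kp_k.\tag{13}$$

Hence $x_\star=-\sum_k(F_k/\gamma_k)u_k$ is a multiplier, with

$$\|x_\star\|^2=X(F)\triangleq\sum_k\frac{\eta_kF_k^2}{F_k-F_{k+1}} .$$

Given a method, feed it the answers $w_k=(g_k,0)$ and $h(w_k)=\phi^*(g_k)$, and choose the $u_k$ by Lemma 2 with $p=0$. Every answer has $\xi_N=0$, so it is the true answer for both $h_+$ and $h_-$.

If the output misses one of the two domains, its error is infinite on that instance. Otherwise, injectivity of $G$ forces the output to have $\xi_N=0$. We may therefore assume that it satisfies (13) with $\sum_kp_k=1$.

*Part 1.* Let $D$ minimize (9) for $\tau=0$. Take $F=\kappa D$, with $\kappa$ chosen so that $X(F)=\kappa X(D)=R^2$. Then $\sum_k\gamma_k^{-2}=\sum_kr_k/\kappa$. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$\|A\bar w-b\|\ge\Big(\sum_k\gamma_k^{-2}\Big)^{-1/2}=\frac R{\sqrt{X(D)\sum_kr_k}}\ge\frac{2R}{X(D)+\sum_kr_k}=\frac R{S(0)} .$$

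*Part 2.* We have $\mathcal E>0$, because $S(\tau)=O(1+\tau)$ by (11) and the monotonicity of (9) in the $\eta_k$. Fix $0<t<\mathcal E$, and put

$$Y(F)\triangleq\sum_k\frac{\eta_k(F_k+t)^2}{F_k-F_{k+1}} .$$

If $Y(F)\le M^2$, then Cauchy–Schwarz gives $M\|A\bar w-b\|\ge\sum_k(F_k+t)p_k$. By (13), the error is then at least $t$. It suffices to find $F$ with $X(F)\le R^2$ and $Y(F)\le M^2$.

For $\tau>0$, substitute $F_k=\kappa(D_k-\tau)$ with $\kappa=t\tau/(1+\tau^2)$. Then $F_k^2+\tau^2(F_k+t)^2=\kappa^2(1+\tau^2)(1+D_k^2)$, so

$$\inf_F\{X(F)+\tau^2Y(F)\}=2t\tau S(\tau).\tag{14}$$

Suppose that no suitable $F$ exists. Since $X$ and $Y$ are convex, separation in the plane gives a nonzero pair $(\alpha_1,\alpha_2)\ge0$ with

$$\alpha_1R^2+\alpha_2M^2\le\inf_F\{\alpha_1X(F)+\alpha_2Y(F)\}.$$

There are three cases.

- If $\alpha_2=0$, scaling $F$ to zero contradicts $R>0$.
- If both entries are positive, (14) with $\tau^2=\alpha_2/\alpha_1$ gives $\mathcal E\le t$.
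- If $\alpha_1=0$, (14) gives $\tau^2M^2\le2t\tau S(\tau)$ for every $\tau>0$. Thus $\mathcal E\le t\,(1+R^2/(\tau^2M^2))$, and letting $\tau\to\infty$ gives $\mathcal E\le t$.

Each case is a contradiction, so a suitable $F$ exists. $\square$

*Proof of Corollary 2.* Both limits follow from (11), which is uniform in $\theta$. For the threshold, subtract $M^2$ from the expression inside the infimum and use the standard series for $\tan$ and $\cot$:

$$R^2\theta\tan\theta-M^2(1-\theta\cot\theta)=\sum_{j\ge1}\Big(2\sum_{i\ge1}(\pi i)^{-2j}\Big)\big((4^j-1)R^2-M^2\big)\theta^{2j}.$$

If $M^2\le3R^2$, every coefficient is nonnegative, and the sum tends to zero as $\theta\downarrow0$. Otherwise, the first coefficient is negative. $\square$

#### 4.1.3 Small averages of gradients

Let $S_N$ denote $S(0)$ for unit stepsizes, so that $N^2/\pi\le S_N\sim N^2/\pi$.

**Corollary 3.** *Consider deterministic methods that make $N$ first-order queries to an $L$-smooth convex function $f$ on $\mathbb R^d$, where $d\ge2N+1$. Let $R,\varepsilon>0$.*

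1. *If $f$ has a minimizer of norm at most $R$, the minimax value of $\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(x_k)\}_{k=1}^N\big)$ is $LR/S_N$.*
2. *A method can distinguish functions with a minimizer of norm at most $R$ from functions with $\inf\|\nabla f\|\ge\varepsilon$ if and only if $\varepsilon>LR/S_N$.*

*Proof.* For the upper bound in part 1, apply Theorem 2 with $h=\phi^*$, $A=I$, $b=0$, and $\eta_k=1/L$. For the lower bound, take the Moreau envelope of the function (5) used in part 1 of Theorem 3.

The closure of the range of $\nabla f$ is convex, since it equals the closure of $\operatorname{dom}f^*$. If $\inf\|\nabla f\|\ge\varepsilon$, every average of gradients therefore has norm at least $\varepsilon$. So part 1 gives a correct test when $\varepsilon>LR/S_N$.

Conversely, restrict the maximum in (5) to $\xi_N=0$. None of the oracle's answers changes, and every gradient of the new envelope has norm at least $LR/S_N$. $\square$

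Lemniscate acceleration exhibits a single gradient of norm at most about $\varpi^2LR/N^2$, where $\varpi^2\approx6.875$ and $\varpi$ is the lemniscate constant [1]. Corollary 3 shows that the corresponding decision problem has constant exactly $\pi$.

#### 4.1.4 Continuous-time analysis

For $\tau=0$, the proof of Theorem 2 uses only (4) and the nonnegativity of both coordinates of $\Delta_k$. Release a bead under unit gravity on any wire that runs down and to the right. Sample it at the times $\sum_{i\le k}\sqrt{\eta_i}$, ending at $T=\sum_k\sqrt{\eta_k}$. The samples satisfy (4), so the resulting method has violation at most $R$ divided by the bead's horizontal range.

| Wire | Range at time $T$ | Bound on violation |
|---|---|---|
| Line at $45^\circ$ | $T^2/4$ | $4R/T^2$ |
| Quarter circle | $2T^2/\varpi^2$ | $(\varpi^2/2)R/T^2\approx3.438\,R/T^2$ |
| Cycloid | $T^2/\pi$ | $\pi R/T^2$ |

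The second row uses $\int_0^{\pi/2}(\sin\theta)^{-1/2}d\theta=\varpi$. In the third, the depth and horizontal position at time $t$ are

$$\frac{T^2}{\pi^2}\Big(1-\cos\frac{\pi t}T,\ \ \frac{\pi t}T-\sin\frac{\pi t}T\Big).$$

Galileo's circular arc thus produces the lemniscate constant, and Bernoulli's cycloid produces the optimal one.

### 4.2 The pendulum for inexact proximal steps

Now let $m=1$, and let $Q\succ0$ be the Gram matrix of $q_0,q_1$. The target is

$$\phi(y)+\phi^*(v)+\tfrac12\big(Q_{00}\|y\|^2+2Q_{01}\langle y,v\rangle+Q_{11}\|v\|^2\big)\le0.\tag{15}$$

**Theorem 4.** *Suppose $|q_1-\lambda q_0|^2<2\lambda$ for some $\lambda>0$. Then a fastest continuous descent follows a circular arc, and*

$$\lim_{\eta\downarrow0}\sqrt\eta\,N(\eta)=\int_0^1\sqrt{\frac{Q_{11}}{2(1-W)\,(1+2Q_{01}W-W^2\det Q)}}\ dW .$$

*Proof.* Let $q_0^*,q_1^*$ be the dual basis of $q_0,q_1$ in their span. Then $H=-\langle q_0^*,P\rangle$ and $W=\langle q_1^*,P\rangle$. The condition $|P|^2=2H$ describes the sphere $|P+q_0^*|=|q_0^*|$.

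The Gram matrix of the dual basis is $Q^{-1}$. Hence the squared norm of the gradient of $W$ along the sphere is

$$|q_1^*|^2-\frac{\langle q_1^*,P+q_0^*\rangle^2}{|q_0^*|^2}=\frac{1+2Q_{01}W-W^2\det Q}{Q_{11}}\triangleq\Psi(W).$$

The hypothesis gives $(1+Q_{01})^2>Q_{00}Q_{11}$, which means $\Psi(1)>0$. Since $\Psi$ is concave and $\Psi(0)>0$, it is positive on $[0,1]$.

Every continuous descent is Lipschitz and satisfies $|\dot W|\le\sqrt{2(1-W)\Psi(W)}$ almost everywhere. Its duration is therefore at least the stated integral. Equality holds for a bead moving at full speed along the meridian from the level $W=1$ to $P=0$. Corollary 1 completes the proof. $\square$

For example, the relative-error criterion of [19] accepts $(y,v)$ as a proximal step of length $\lambda$ if

$$v\in\partial_\varepsilon\phi(y),\qquad \|y+\lambda v\|^2+2\lambda\varepsilon\le\sigma^2\|y\|^2$$

for some $\varepsilon\ge0$, where $0<\sigma<1$. This is (15) with $Q=\operatorname{diag}((1-\sigma^2)/\lambda,\ \lambda)$. The number of steps of length $\eta$ that is necessary and sufficient to meet it is therefore

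$$N(\eta)\sim\sqrt{\frac\lambda{2\eta}}\int_0^1\frac{dW}{\sqrt{(1-W)\big(1-(1-\sigma^2)W^2\big)}} .$$

This diagonal case is a close relative of strongly convex function-value minimization, whose exact complexity was found in [8].

## 5 Conclusion

The identity shared by lemniscate acceleration and ITEM-f reflects a general constraint on first-order methods. For convex primal-dual targets, a descent of the bead gives a method, and an obstruction to the descent gives a hard function. Allowing the bead to leave the circle yields an exactly optimal augmented Lagrangian method with constant $\pi$.

The lower bounds concern deterministic methods in high dimension, with prescribed stepsizes and exact subproblem solutions. Theorem 1 allows one primal output and requires a convex quadratic form. It does not cover the Lorentzian bead of lemniscate acceleration or the initial function gap used by ITEM-f. The proofs have not been machine-checked.

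## Appendix A. Deferred proofs for the methodology

### A.1 The resisting oracle

*Proof of Lemma 2.* By (1), the $k$th answer is $(G(\xi),\ell(\xi))$, where $\xi$ is the unique maximizer over $\Xi$ of

$$\langle G(\xi),x_k\rangle-\ell(\xi)-\frac{\eta_k}2\|G(\xi)\|^2 .$$

Suppose $x_k\perp u_k,\dots,u_{N+1}$. The first term then involves only $\xi_0,\dots,\xi_{k-1}$. The terms involving $\xi_k,\dots,\xi_N$ are

$$-\eta_k\gamma_k\delta_k\xi_k(1-\xi_{k-1})-\sum_{i>k}\eta_i\gamma_i\delta_i\xi_i-\frac{\eta_k}2\Big(\delta_k^2\xi_k^2+\sum_{i>k}(B\xi)_i^2+\zeta^2\xi_N^2\Big).$$

They are nonpositive on $\Xi$ and vanish when $\xi_k=\dots=\xi_N=0$. Setting these entries to zero preserves membership in $\Xi$, so the maximizer has this form. In particular, the answer depends only on $x_k$ and $u_1,\dots,u_k$.

We can therefore choose the vectors while the method runs. On receiving $x_k$, choose a unit vector $u_k$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$, and return the answer above. At the end, choose $u_{N+1}$ orthogonal to the $N$ queries, the $N$ earlier vectors, and the $p$ outputs. The dimension bound permits these choices, and every answer is correct for the completed function. $\square$

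### A.2 The continuous-time limit

*Proof of Corollary 1.* Sampling a continuous descent of duration $T$ at the times $\min\{k\sqrt\eta,T\}$ gives a descent with $\lceil T/\sqrt\eta\rceil$ steps. Hence $\limsup\sqrt\eta\,N(\eta)\le T_\star$.

Conversely, suppose $\sqrt\eta\,N(\eta)\le T$ along a sequence $\eta\downarrow0$, and take corresponding descents. Replacing $s_k$ by $|s_k|$ preserves (7), so we may assume that $s_k$ is scalar. Assign to time $t\in[0,T]$ the state with index $\min\{\lceil t/\sqrt\eta\rceil,N(\eta)\}$. Since depth is nondecreasing,

$$|P(t)-P(t')|\le(t-t'+\sqrt\eta)\sqrt{2c(t)}\quad\text{for }t'<t .$$

The total variation of $P$ is at most $\sqrt2\,T$, and $P(T)=0$. Thus $W$, $s$, and $H=|P|^2/2$ are uniformly bounded and have uniformly bounded variation. By Helly's selection theorem, a subsequence converges at every $t$. Its limit is a continuous descent of duration $T$, so $T\ge T_\star$. $\square$

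## Appendix B. Deferred proof for cycloid acceleration

*Proof of Lemma 4.*

*Existence and uniqueness.* Each summand in (9) is a squared norm of an affine map divided by a positive affine function, so it is convex. The $k$th fraction is at least both $D_k$ and $1/(D_k-D_{k+1})$. The sublevel sets are therefore compact subsets of the domain, and a minimizer exists.

Along any line, let $k$ be the last index for which $D_k$ varies. The $k$th fraction equals

$$D_k+D_{k+1}+\frac{1+D_{k+1}^2}{D_k-D_{k+1}},$$

which is strictly convex along that line. Hence the minimizer is unique.

*The identities.* Put $\hat c_k=r_k^2(1+D_k^2)/(2\eta_k)$ and $\hat c_0=0$. Stationarity in $D_k$ reads $r_kD_k-\hat c_k+\hat c_{k-1}=0$. Thus $\hat c_k=c_k$, which is the first identity in (10). It follows that $S(\tau)=\sum_k(D_k-D_{k+1})c_k$. Summation by parts now gives

$$2S(\tau)=\sum_kr_k+\sum_kD_k(c_k-c_{k-1})=\sum_kr_k+\tau c_N+S(\tau),$$

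which is the second identity.

*The bounds.* For $\tau=\cot\theta$, we have

$$\sum_k\frac{D_k-D_{k+1}}{1+D_k^2}\le\int_\tau^\infty\frac{dD}{1+D^2}=\theta .$$

Cauchy–Schwarz then gives $(\sum_k\sqrt{\eta_k})^2\le2\theta S(\tau)$.

For the upper bound in (11), put $\alpha=\theta/(N+1)$ and use the cycloid slopes $D_k=\cot(k\alpha)$ in (9). They satisfy

$$\frac{1+D_k^2}{D_k-D_{k+1}}=\cot\alpha+\cot(k\alpha)\le\frac{1+1/k}\alpha .$$

Summing over $k$ and using $\sum_{k\le N}1/k\le1+\log N$ completes the proof. $\square$
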